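# One-Sided Representation of Very Weak Bernoulli Processes by Nearly Independent ρ-Mixing Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kernel estimation for non-mixing time series often assumes that the sample is a one-sided function of an unobserved mixing sequence. We ask which processes admit such an input. We prove that, for each $\epsilon>0$, every real stationary very weak Bernoulli process is a one-sided function of a stationary $\rho$-mixing sequence whose whole past and whole future have maximal correlation at most $\epsilon$. This covers every two-sided function of a stationary $\phi$-mixing sequence that is finite-valued or, more generally, has finite mutual information between present and past. For bounded processes, a polynomial very weak Bernoulli rate gives polynomial mixing and approximation rates, with a possibly smaller exponent. The representation can fail for $\epsilon=0$.

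**AMS Classifications:** 60G10, 37A50, 62M10.

**Keywords:** Near Epoch Dependence, $v$-Stable Process, Very Weak Bernoulli Process, Maximal Correlation, Wiener's Representation Problem.

**Short running title:** One-sided representation by mixing inputs

## 1. Introduction

Limit theorems for a time series that is not mixing are usually obtained by writing it as a function of a mixing input. Billingsley (1968) works with two-sided functions

$$x_j=G(\cdots,e_{j-1},e_j,e_{j+1},\cdots)\tag{1.1}$$

of a stationary $\phi$-mixing sequence. Much of the work on kernel estimation follows Bierens (1983) and uses one-sided functions

$$x_j=g(z_j,z_{j-1},z_{j-2},\cdots).\tag{1.2}$$

The input is $\phi$-mixing in Bierens (1983) and in the density estimation paper of Li, Lu and Chai. It is $\alpha$-mixing in Lu (2001) and Li, Lu and Linton (2012). If $Ex_0^2<\infty$, the process (1.2) is $v$-stable, or near epoch dependent, meaning that

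$$v(m)=E|x_0-E(x_0|z_0,\cdots,z_{-m+1})|^2\to0 .$$

Since the input is not observed, (1.2) is an assumption on the law of $\{x_j\}$: some suitable input must exist. It is normally verified by solving a model equation. We show that it follows from a classical condition on the law alone.

We first fix the terminology. Stationary means strictly stationary. For two $\sigma$-fields, $\rho(\mathcal A,\mathcal B)$ is the supremum of the correlations between elements of $L^2(\mathcal A)$ and $L^2(\mathcal B)$. A stationary sequence $\{z_j\}$ is $\rho$-mixing if

$$\rho(n)=\rho\big(\sigma(z_j:j\le0),\ \sigma(z_j:j\ge n)\big)\to0 .$$

This implies $\alpha$-mixing and is implied by $\phi$-mixing (Bradley, 2005). The sequence is iid exactly when $\rho(1)=0$. We write $\phi_m$ for the $\phi$-mixing coefficients of $\{e_j\}$, and $\mathcal F_t=\sigma(x_j:j\le t)$.

**Definition 1.** For a real stationary process $\{x_j\}$, let

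$$\tau(n)=\inf\ \frac1n\sum_{j=1}^nE\min\{|x_j-y_j|,1\},$$

where $(y_1,\cdots,y_n)$ ranges over copies of $(x_1,\cdots,x_n)$ independent of $\mathcal F_0$, on an enlarged probability space. The process is *very weak Bernoulli* if $\tau(n)\to0$.

For finite-valued processes this is the condition of Ornstein (1974), which characterizes the two-sided functions of iid sequences. For real-valued versions and related coefficients, see Eberlein (1983) and Dedecker and Prieur (2005).

In Section 2 we check that (1.1) is very weak Bernoulli whenever the mutual information $I(x_1;\mathcal F_0)$ is finite. Section 3 contains the main result, Theorem 2: *for every $\epsilon>0$, every very weak Bernoulli process has the form (1.2) with a stationary $\rho$-mixing input satisfying $\rho(1)\le\epsilon$.* Section 4 gives polynomial bounds on $\rho(n)$ and $v(m)$ when $x_0$ is bounded and $\tau(n)$ decays polynomially. Section 5 shows that $\epsilon=0$ is impossible in general. The input obtained here is $\rho$-mixing. Whether it can always be made $\phi$-mixing is not settled in this paper.

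We now compare this with earlier work. Wiener (1958) asked when (1.2) holds with an iid input. Positive answers for classes of Markov chains are due to Rosenblatt (1960) and Hanson (1963). One-sided codings onto independent and Markov processes are studied by Ornstein and Weiss (1975) and Propp (1991). Rosenblatt (2009) showed that a trivial past tail field is not sufficient, and Doukhan and Truquet (2026) study obstructions when the innovations are prescribed. The general coding theorems, such as Ornstein's and that of Spinka (2020) for finitely dependent processes, give two-sided functions. Nor can one take $z_j=x_j$: finite-valued functions of iid sequences need not be $\alpha$-mixing (Smorodinsky, 1971), and generically they are not (Weiss, 2025). We know of no earlier one-sided representation by an $\alpha$-mixing input that covers all finite-valued very weak Bernoulli processes.

Two examples indicate the scope of the result.

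**Example 1.** Consider the forward-looking random coefficient model

$$X_t=(\theta+e_t)X_{t+1}+\eta_t,$$

where $\{e_t\}$ and $\{\eta_t\}$ are independent centered iid sequences with finite variances, and $\theta^2+Ee_t^2<1$. Its stationary solution is a function of present and future shocks. Suppose that we observe $x_t=\operatorname{sign}X_t$, or $x_t=X_t+N_t$ with independent standard Gaussian errors. Then $I(x_1;\mathcal F_0)$ is at most $\log3$ or $\frac12\log(1+EX_0^2)$, respectively. In both cases the observations are a one-sided function of a $\rho$-mixing sequence.

**Example 2.** Let $x_j=\sum_{k\ge0}2^{-k-1}e_{j+k}$ with iid fair bits $e_j$. Then $x_{j+1}$ is a function of $x_j$, so the past tail field is not trivial. Hence (1.2) is impossible with an $\alpha$-mixing input, and some condition on (1.1) is needed for real-valued processes.

## 2. Very Weak Bernoulli Property of $\{x_j\}$

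All random variables take values in standard Borel spaces, and the probability space is enlarged when needed. A variable is *generated from* $A$ if it is a function of $A$ and a new independent uniform variable. Entropy $H$ and mutual information $I$ use natural logarithms.

For laws of words of equal length, $\bar d$ is the smallest expected proportion of unequal letters over all couplings. If two random words $A,B$ of length $n$ on $q$ letters differ in an expected proportion at most $\gamma$, then Fano's inequality gives

$$H(A|B)\le n\,c(q)\sqrt\gamma,\qquad c(q)=2+\log q.\tag{2.1}$$

If $B_j=\pi(x_j)$ takes $q$ values, write $B_1^n=(B_1,\cdots,B_n)$ and

$$\tau_B(n)=E\,\bar d\big(\mathcal L(B_1^n|\mathcal F_0),\ \mathcal L(B_1^n)\big).$$

For any other finite-valued stationary sequence we use the same notation with its own past in place of $\mathcal F_0$. Coupling $B_1^n$ with a word independent of $\mathcal F_0$ and using (2.1), we obtain

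$$I(\mathcal F_0;B_1^n)\le n\,c(q)\sqrt{\tau_B(n)}.\tag{2.2}$$

The next two lemmas are quantitative forms of standard facts of Ornstein's theory. The sequential coupling follows Marton (1996).

**Lemma 1.** *Let $\{B_j\}$ be stationary and finite-valued, let $U$ be any random variable, and let $J_1<\cdots<J_s$ be disjoint intervals of length $\ell$ in $[1,L]$. There are iid words $W_1,\cdots,W_s$ with the law of $B_1^\ell$, jointly independent of $U$, such that the expected total number of disagreements between the $W_i$ and the $B_{J_i}$ is at most*

$$L\,\tau_B(\ell)+\{\ell L\,I(U;B_1^L)/2\}^{1/2}.$$

**Proof.** Let $C_i$ be the part of $B_1^L$ preceding $J_i$. Generate $W_i$ from $(U,C_i,B_{J_i})$ by an optimal coupling of $\mathcal L(B_{J_i}|U,C_i)$ with $\mathcal L(B_1^\ell)$. Then $W_i$ is independent of $(U,C_i,W_1,\cdots,W_{i-1})$.

Compare both laws with $\mathcal L(B_{J_i}|C_i)$. By Pinsker's inequality and convexity of $\bar d$, the expected proportion of disagreements on $J_i$ is at most

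$$\{I(U;B_{J_i}|C_i)/2\}^{1/2}+\tau_B(\ell).$$

The information terms sum to at most $I(U;B_1^L)$. The Cauchy–Schwarz inequality finishes the proof.

**Lemma 2.** *Let $1/\delta$ be an integer, $\tau_B(\ell)\le\delta$ and $m=\ell\delta^{-2}$. There are a law $\lambda$ on a finite set and a function $\Psi$ with the following property. For every $L\ge m$ and every $U$, there are iid variables $\zeta_1,\cdots,\zeta_L$ with law $\lambda$, jointly independent of $U$, such that*

$$m+\sum_{t=m+1}^LP\{\Psi(\zeta_{t-m+1},\cdots,\zeta_t)\ne B_t\}\le3\delta L+2m+\{\ell L\,I(U;B_1^L)/2\}^{1/2}.$$

**Proof.** Let $\zeta_t$ consist of a marker, present with probability $\delta/\ell$, and $\delta^{-2}$ independent words with the law of $B_1^\ell$. If the last marker $s\le t$ satisfies $t-s<m$, then $\Psi$ returns letter $t-s+1$ of the concatenated words stored at $s$. Otherwise it returns a fixed letter.

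Draw the markers independently of $(U,B)$. Given the markers, the stored words that are read in full within $[1,L]$ occupy disjoint intervals. Choose these words by Lemma 1, and all other words independently. A site $m<t\le L-\ell$ lies outside these intervals with probability at most $(1-\delta/\ell)^m+\delta\le2\delta$. The bound follows.

**Theorem 1.** *Let $\{x_j\}$ have the form (1.1) with $\{e_j\}$ stationary and $\phi$-mixing. If $I(x_1;\mathcal F_0)<\infty$, and in particular if $x_0$ is finite-valued, then $\{x_j\}$ is very weak Bernoulli.*

**Proof.** Let $B_j=\pi(x_j)$ be finite-valued, and put $I_n=I(\mathcal F_0;B_1^n)$. Then

$$I_n\le\sum_{t=1}^n\{I(x_t;\mathcal F_{t-1})-I(x_t;x_1,\cdots,x_{t-1})\}=o(n),$$

since the first term in braces is a finite constant and the second increases to it.

Approximate $B_j$ by a fixed function $B'_j$ of $e_{j-m},\cdots,e_{j+m}$, with the same alphabet, so that $\gamma_m=P(B_0'\ne B_0)\to0$. Maximal coupling after time $3m$ gives

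$$\tau_{B'}(\ell)\le3m/\ell+\phi_m.\tag{2.3}$$

Generate a word $B''$ from $B_1^n$ using the conditional law of $(B')_1^n$ given $B_1^n$. Then $I(\mathcal F_0;B'')\le I_n$. Apply Lemma 1 to $B''$ with consecutive intervals of length $\ell=m^2$, once with $U=(x_j)_{j\le0}$ and once with $U$ constant. The triangle inequality yields

$$\tau_B(n)\le2\gamma_m+6/m+2\phi_m+m\{I_n/(2n)\}^{1/2}+2m^2/n.\tag{2.4}$$

Hence $\tau_B(n)\to0$.

Given $\eta>0$, choose $\pi$ so that its cells have diameter at most $\eta$, apart from one cell of probability at most $\eta$. From a copy of $B_1^n$ independent of $\mathcal F_0$, generate a copy of $(x_1,\cdots,x_n)$ by the conditional law. This gives $\tau(n)\le\tau_B(n)+2\eta$, and the proof is complete.

## 3. One-Sided Representation of $\{x_j\}$

Lemma 2 approximates the process by a one-sided function of an iid sequence. Better approximations require different iid sequences. The difficulty is that all these sequences must be nearly uncorrelated with the past *jointly*.

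We construct each sequence from the next finer one alone, without consulting the true past. The following lemma makes this possible. It extracts from a word a small amount of information, after which the word has little correlation with a given hidden variable. The link between maximal correlation and convex envelopes used here is explained in Anantharam et al. (2013). Conditioning on little information to regularize a measure is also central to Austin (2018).

**Lemma 3.** *Let $A$ be finite-valued, let $\Xi$ be any random variable, and let $0<\delta<1$. There is a finite-valued $K$, generated from $A$, such that*

$$\delta I(K;A)\le I(K;\Xi)$$

*and, given any value of $K$, the maximal correlation of $A$ and $\Xi$ is at most $\sqrt\delta$.*

**Proof.** Keep the conditional law of $\Xi$ given $A$ fixed. For a law $\nu$ on the support of $A$, put $J(\nu)=I_\nu(A;\Xi)-\delta H_\nu(A)$. This function is continuous on a compact simplex. By Carathéodory's theorem, some finite decomposition $\mathcal L(A)=\sum_kp_k\nu_k$ minimizes $\sum_kp_kJ(\nu_k)$ among all finite decompositions. Let $K$ be its label. Comparison with the trivial decomposition gives the information inequality.

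Fix a component $\nu$ and a function $f$ with $E_\nu f(A)=0$. For small $s$, split $\nu$ into $(1+sf)\nu$ and $(1-sf)\nu$, labelled by a fair sign $S$. Minimality gives $I_\nu(S;\Xi)\le\delta I_\nu(S;A)$, that is,

$$E_\nu\,\chi\big(sE_\nu(f(A)|\Xi)\big)\le\delta\,E_\nu\,\chi(sf(A)),$$

where $2\chi(u)=(1+u)\log(1+u)+(1-u)\log(1-u)$. Since $\chi(u)\sim u^2/2$, letting $s\to0$ gives $E_\nu\{E_\nu(f(A)|\Xi)\}^2\le\delta E_\nu f(A)^2$, as required.

**Corollary.** *Let $A=(A_1,\cdots,A_R)$ be finite-valued. Let $\Gamma_0,\cdots,\Gamma_R$ be random variables such that $\Gamma_i$ determines $\Gamma_{i-1}$ and $A_i$. There is a finite-valued vector $(K_1,\cdots,K_R)$, generated from $A$, such that, with*

$$\Pi_i=(K_1,\cdots,K_i,A_1,\cdots,A_{i-1}),$$

*(i) given any value of $\Pi_i$, the maximal correlation of $A$ and $\Gamma_{i-1}$ is at most $\sqrt\delta$;*

*(ii) $\sum_iI(\Pi_i;A_i)\le\delta^{-1}\sum_iI(\Gamma_{i-1};A_i)$.*

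**Proof.** Only the joint law matters. We may therefore suppose that $A_i$ is drawn from its conditional law $p_i(\cdot|\Gamma_{i-1})$, and that $\Gamma_i$ is then a function of $(\Gamma_{i-1},A_i,U_i)$, with a new uniform $U_i$. Put $\Xi=(\Gamma_0,U_1,\cdots,U_R)$.

Relative to the product of $\mathcal L(\Gamma_0)$, Lebesgue measure and $\mathcal L(A)$, the pair $(\Xi,A)$ has density $\prod_ip_i(A_i|\Gamma_{i-1})/P(A_i|A_{<i})$. Hence

$$I(\Xi;A)\le D:=\sum_iI(\Gamma_{i-1};A_i|A_{<i}).$$

Define $K_i$ by applying Lemma 3 to the conditional law of $(A,\Xi)$ given $\Pi_i^-=(K_{<i},A_{<i})$. Given $\Pi_i$, the variable $\Gamma_{i-1}$ is a function of $\Xi$, so (i) holds. By the chain rule,

$$\delta\sum_iI(K_i;A|\Pi_i^-)\le\sum_iI(K_i;\Xi|\Pi_i^-)\le I(A;\Xi)\le D.$$

Also $H(A)=\sum_iI(K_i;A|\Pi_i^-)+\sum_iH(A_i|\Pi_i)$. Therefore

$$\sum_iI(\Pi_i;A_i)\le\sum_iI(A_{<i};A_i)+D/\delta,$$

which implies (ii).

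**Choice of parameters.** Let $\{x_j\}$ be very weak Bernoulli and fix $0<\epsilon<1$. After an injective transformation with Lipschitz constant at most one, we may assume $0\le x_j<1/2$. For bounded $x_j$ we take this transformation to be affine.

All $\delta_k$ below are negative integer powers of 2. Start with $\delta_1\le\min\{2^{-16},\epsilon^2/8\}$. Given $\delta_k$, choose integers $\ell_k,m_k,L_k$ and then $\delta_{k+1}$ so that

$$\begin{gathered}\tau(\ell_k)<\delta_k^3,\qquad m_k=\ell_k\delta_k^{-2},\qquad L_k\ge2m_k/\delta_k,\\ \tau(L_k)<\frac{\delta_k^9}{4\ell_k^2},\qquad\delta_{k+1}\le\Big(\frac{\delta_k^3}{18\ell_k}\Big)^4.\end{gathered}\tag{3.1}$$

Next put $b_1=0$ and

$$\begin{gathered}d_k=b_k+L_{k+1}+m_{k+1},\qquad R_k=\lceil d_k/(\delta_kL_k)\rceil,\qquad T_k=d_k+R_kL_k,\\ w_k=T_k\delta_k^{-2}+1,\qquad b_{k+1}=b_k+2w_k.\end{gathered}\tag{3.2}$$

Consider the nested quantizations $B_t^k=\lfloor(x_t+\omega)/\delta_k\rfloor$, on $1/\delta_k$ letters. If $\omega$ is uniform on $[0,1/2)$, then two points $x,y$ receive different letters with probability at most $|x-y|/\delta_k$. By Markov's inequality and $\sum2\delta_k<1$, we can fix one $\omega$ such that, for all $k$,

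$$\tau_{B^k}(\ell_k)\le\delta_k,\qquad\tau_{B^k}(L_k)\le\delta_k^7/(4\ell_k^2).$$

Since $c(1/\delta_k)\le\delta_k^{-1/4}$, (2.2) gives

$$I(\mathcal F_0;B_1^k,\cdots,B_{L_k}^k)\le L_k\delta_k^3/(2\ell_k).\tag{3.3}$$

Let $\lambda_k,\Psi_k$ be supplied by Lemma 2 for $B^k$.

**Construction.** Fix $N$. We construct iid sequences $\zeta^N,\zeta^{N-1},\cdots,\zeta^1$, in this order and jointly stationary with $\{x_t\}$. We write

$$Y_t^k=\Psi_k(\zeta^k_{t-m_k+1},\cdots,\zeta^k_t).$$

*Level $N$.* Divide time into blocks of length $L_N$, with an independent uniform offset. On each block apply Lemma 2, taking for $U$ the values of $x$ before the block. Generate the block of $\zeta^N$ from the values of $x$ up to the end of the block, using this coupling. Given the offset, each new block of $\zeta^N$ is iid and independent of all values of $x$ and $\zeta^N$ before it.

*Level $k<N$.* We omit the subscript $k$ on the parameters. Take iid markers $M_t$ of probability $\delta/T$ and iid uniform variables $V_t$, independent of each other and of everything already constructed.

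If $s$ is a marker, $1\le i\le\delta^{-2}$, and $(s,s+iT]$ contains no marker, call the last $RL$ sites of $(s,s+iT]$ a *core*. Distinct cores are separated by at least $d$ sites. Whether a core ends at $e$ is determined by the markers in $(e-w,e]$. Moreover,

$$P(0\text{ lies in no core})\le(1-\delta/T)^{T\delta^{-2}}+\delta+d/T\le3\delta.\tag{3.4}$$

Outside the cores, let $\zeta_t^k$ be a fixed function of $V_t$ with law $\lambda_k$.

Divide a core $(a,a+RL]$ into $R$ blocks of length $L$. Let $A_i$ be the word $Y^{k+1}$ on block $i$, coarsened to the alphabet of $B^k$. Let $C_i$ be the word $B^k$ on that block, and put

$$\Gamma_i=(x_t,Y_t^{k+1},\cdots,Y_t^N)_{t\le a+iL}.$$

Generate $K_1,\cdots,K_R$ by the Corollary. Lemma 2 with $U=\Pi_i$ couples $C_i$ with an iid word independent of $\Pi_i$. Generate $O_i$ from $(\Pi_i,A_i)$ according to the conditional law of that word. Let $\zeta^k$ equal $O_i$ on block $i$.

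We use the same kernels on every core and take their randomization from $V_{a+RL}$. By construction,

$$O_i\text{ has law }\lambda_k^{\otimes L}\text{ and is independent of }(\Pi_i,O_1,\cdots,O_{i-1}).\tag{3.5}$$

Call $(a-m_{k+1},a+RL]$ the *source* of the core. The output on the core depends only on $V_{a+RL}$ and on $\zeta^{k+1}$ in the source. Sources are disjoint, so $\zeta^k$ is iid given $M$. Also, $\zeta^k_t$ is a function of $(\zeta^{k+1},M,V)$ on $[t-w,t+w]$.

**Lemma 4.** *For $k\le N$, $P(Y_0^k\ne B_0^k)\le9\delta_k$.*

**Proof.** For $k=N$ this follows from Lemma 2, (3.1) and (3.3). Suppose that it holds above level $k$. Put $\Delta_t=(Y_t^j-B_t^j)_{k<j\le N}$, with subtraction modulo the size of each alphabet. By (2.1) and (3.1),

$$H(\Delta_0)+c(1/\delta)\sqrt{9\delta_{k+1}}\le9\delta_{k+1}^{1/4}\le\delta^3/(2\ell).\tag{3.6}$$

Stationarity and the chain rule give

$$I(x_1;\Delta_{-n},\cdots,\Delta_0|\mathcal F_0)=\sum_{j=0}^nI(x_{j+1};\Delta_0|\mathcal F_j,\Delta_1,\cdots,\Delta_j)\le H(\Delta_0).$$

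Letting $n\to\infty$ and summing over $L$ successive times, we get

$$I(x_1,\cdots,x_L;\Delta_{\le0}|\mathcal F_0)\le LH(\Delta_0).$$

Together with (3.3) and (3.6), this yields

$$I(\Gamma_{i-1};A_i)\le I(\Gamma_{i-1};C_i)+H(A_i|C_i)\le L\delta^3/\ell.$$

Part (ii) of the Corollary now gives

$$\frac1R\sum_iI(\Pi_i;C_i)\le\frac1R\sum_i\{I(\Pi_i;A_i)+H(C_i|A_i)\}\le2L\delta^2/\ell.$$

Thus the couplings supplied by Lemma 2 have average error proportion at most $5\delta$, counting the first $m$ sites of each block as errors. Replacing the iid word by $O_i$ preserves its joint law with $A_i$. By the triangle inequality, this adds at most $18\delta_{k+1}\le\delta$ to the error. Adding (3.4) proves the lemma.

To describe the dependence, define

$$\begin{aligned}\mathcal G_k(t)&=\sigma(x_s,\zeta_s^k,Y_s^{k+1},\cdots,Y_s^N:\ s\le t),\\ \mathcal P_k(t)&=\sigma(\zeta^k_s:\ t-b_k<s\le t),\\ \mathcal S_k(t)&=\sigma(\zeta_s^k:\ s>t+L_k)\vee\mathcal S_{k+1}(t+2w_k),\end{aligned}$$

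with $\mathcal S_{N+1}$ trivial. Thus $\mathcal S_k(t)$ contains the future of every level from $k$ upward, each after its own delay. Put $r_k=(\sum_{j\ge k}\delta_j)^{1/2}\le\sqrt{2\delta_k}$. Norms below are $L^2$ norms.

**Lemma 5.** *For $k\le N$,*

*(i) $\zeta^k_{\le L_k}$ is independent of $\mathcal S_k(0)$;*

*(ii) if $f\in L^2(\mathcal P_k(0)\vee\mathcal S_k(0))$, $E(f|\mathcal P_k(0))=0$ and $\psi\in L^2(\mathcal G_k(0))$, then*

$$|Ef\psi|\le r_k\|f\|\,\|\psi\|.$$

**Proof.** At level $N$, the sequence $\zeta^N$ is iid and $\mathcal S_N(0)$ is independent of $\mathcal G_N(0)$. Both assertions follow. Suppose that they hold at level $k+1$, and hence at all its time shifts.

(i) Put $t^*=2w+L_{k+1}$. Given $M$, the variables $\zeta^k$ outside the cores ending after $2w$ are iid. They are independent of $\zeta^{k+1}_{>t^*}$ and the outputs on those cores, taken together. Those cores lie to the right of $L$ and are determined by $M_{>w}$. Hence

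$$(\zeta^k_{\le L},M_{\le w})\quad\text{is independent of}\quad(\zeta^k_{>L},\zeta^{k+1}_{>t^*}).$$

By (i) at level $k+1$, the field $\mathcal S_{k+1}(2w)$ is conditionally independent of $(\zeta^{k+1},M,V)$ given $\zeta^{k+1}_{>t^*}$. Consequently,

$$(\zeta^k_{\le L},M_{\le w})\quad\text{is independent of}\quad\mathcal S_k(0).\tag{3.7}$$

(ii) At most one source meets $(0,L_{k+1}]$. Let $u$ be its right endpoint, or let $u=0$ if there is none. Then $u$ is determined by $M$, we have $0\le u\le w$, and no source meets $(u,u+L_{k+1}]$.

Let $W$ be the word $\zeta^k$ on $(-b,0]$ and $Z$ the word $\zeta^k$ on $(L,u]$. Either may be empty. Decompose $f$ orthogonally as $f_0+f_1+f_2$, where

$$f_0=E(f|W,M),\qquad f_0+f_1=E(f|W,Z,M).$$

*The term $f_0$.* The markers $M_{>w}$ are independent of $(\psi,W,M_{\le w})$. So, by (3.7),

$$Ef_0\psi=E\{\psi E(f|W,M_{\le w})\}=E\{\psi E(f|W)\}=0.$$

*The term $f_2$.* Condition on $M$, and put $\mathcal T=\mathcal S_{k+1}(u)\vee\sigma(V_{>u})$. By the choice of $u$ and $b_{k+1}$:

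- $f$ is measurable with respect to $\sigma(W,Z)\vee\mathcal T$;
- $(W,Z)$ is measurable with respect to $\mathcal P_{k+1}(u)\vee\sigma(V_{\le u})$, which is independent of $\mathcal T$;
- $\psi$ is measurable with respect to $\mathcal G_{k+1}(u)\vee\sigma(V_{\le u})$.

Fix $V_{\le u}$ and integrate $f_2$ over $V_{>u}$. The result has conditional mean zero given $\mathcal P_{k+1}(u)$, so (ii) at level $k+1$ applies. The Cauchy–Schwarz inequality over $(M,V_{\le u})$ gives

$$|Ef_2\psi|\le r_{k+1}\|f_2\|\,\|\psi\|.$$

*The term $f_1$.* Again condition on $M$. If $u\le L$, then $f_1=0$. Otherwise $u$ ends a core $(a,u]$ with $a<L_{k+1}+m_{k+1}$. By the choice of $d$, all earlier cores end before $-b$. Let $i<R$ be the number of blocks of this core that meet $(-\infty,0]$, and put

$$Q=(\Pi_{i+1},O_1,\cdots,O_i,V_{\le\min(a,0)}).$$

Then $W$ is a function of $Q$, and $\psi$ is a function of $(Q,\Gamma_i)$.

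The word $Z$ uses only $O_{i+1},\cdots,O_R$ and the variables $V_t$ with $L<t\le a$. By (3.5), it is independent of $Q$. Hence $E(f_1|Q,M)=0$. Moreover, $Z$ and $\Gamma_i$ are conditionally independent given $(A,Q)$. The law of $(A,\Gamma_i)$ given $Q$ is its law given $\Pi_{i+1}$, because the rest of $Q$ is generated from $\Pi_{i+1}$. Part (i) of the Corollary therefore yields

$$|Ef_1\psi|\le\sqrt\delta\,\|f_1\|\,\|\psi\|.$$

Since $\|f_1\|^2+\|f_2\|^2\le\|f\|^2$ and $r_k^2=\delta+r_{k+1}^2$, (ii) follows.

We can now assemble the input. We use additive secret sharing together with the inner product function, whose small correlation with product functions is classical (Chor and Goldreich, 1988).

**Theorem 2.** *Let $\{x_j\}$ be a real stationary very weak Bernoulli process, and let $\epsilon>0$. On an enlarged probability space there are a stationary sequence $\{z_j\}$, with uniform marginals on $[0,1]$, and a Borel function $g$ such that*

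$$x_j=g(z_j,z_{j-1},\cdots)\quad a.s.,\qquad\rho(1)\le\epsilon,\qquad\rho(n)\to0.$$

*If $Ex_0^2<\infty$, then $\{x_j\}$ is $v$-stable with respect to $\{z_j\}$. In particular, these conclusions hold under the conditions of Theorem 1.*

**Proof.** We may assume $\epsilon<1$. Put $n_k=b_k+L_k+m_k$ and

$$\mathcal A=\sigma(Y_t^k:t\le0,\ \text{all }k),\qquad\mathcal B_n=\sigma(Y_t^k:t>n+n_k,\ \text{all }k).$$

In the construction with $N$ levels, $\mathcal A\subset\mathcal G_1(0)$ and $\mathcal B_n\subset\mathcal S_1(n)$. We claim that

$$\rho(\mathcal A,\mathcal B_0)\le r_1\le\epsilon/2,\qquad\rho(\mathcal A,\mathcal B_n)\le r_k\quad\text{for }n\ge2b_k+L_k.\tag{3.8}$$

The first bound follows from Lemma 5. For the second, let $\eta_t$ collect the variables $(M_t,V_t)$ of all levels below $k$. The finite ranges in the construction show that

$$\mathcal A\subset\mathcal G_k(b_k)\vee\sigma(\eta_{\le b_k}),\qquad\mathcal B_n\subset\mathcal S_k(b_k)\vee\sigma(\eta_{>b_k}).$$

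The sequence $\eta$ is iid and independent of $(x,\zeta^k,\cdots,\zeta^N)$. Integrating it out and applying Lemma 5 proves the claim.

Now let $N\to\infty$. The coordinates $B_t^k,Y_t^k$ take values in fixed finite sets, so their joint laws converge along a subsequence. The limit is stationary, and the law of $(B_t^k)$, which determines $\{x_t\}$, is unchanged. Lemma 4 passes to the limit. So does (3.8), first for functions of finitely many coordinates and then by density in $L^2$. The Borel–Cantelli lemma gives

$$x_t=\lim_{k\to\infty}\delta_kY_t^k-\omega\quad a.s.\tag{3.9}$$

Choose integers $\nu_k$ so large that

$$\prod_k(1+2^{-\nu_k/2})^{n_k\log_2(1/\delta_k)}\le1+\epsilon/2.\tag{3.10}$$

To each binary digit $y$ of each $Y_t^k$, attach *shares* $(a_s,u_s)\in\{0,1\}\times\{0,1\}^{\nu_k}$, one at each site $s\in[t-n_k,t]$. Draw them uniformly subject to

$$\sum_{s=t-n_k}^ta_s+\sum_{s=t-n_k}^{t-1}\langle u_s,u_{s+1}\rangle=y\pmod2,\tag{3.11}$$

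independently for different digits given $(x,Y)$. If one site of the interval is omitted, the remaining shares are independent uniform variables, whatever the value of $y$.

List the bits of all shares at site $s$ in a shift-invariant order, and let $z_s$ have this binary expansion. Then $\{z_s\}$ is stationary with uniform marginals. By (3.11), $Y_t^k$ is a fixed function of $z_{t-n_k},\cdots,z_t$. Hence (3.9) gives (1.2).

Let $n\ge1$. Once the sites $1,\cdots,n$ are omitted, every digit whose interval meets them contributes only independent noise. Thus $z_{\le0}$ and $z_{>n}$ are generated from $\mathcal A$ and $\mathcal B_n$, respectively, with independent randomizations. By (3.8),

$$\rho(n+1)\le r_k\quad\text{for }n\ge2b_k+L_k,\tag{3.12}$$

so $\{z_j\}$ is $\rho$-mixing.

It remains to bound $\rho(1)$. Call a digit *split* if its interval contains both 0 and 1. There are $n_k\log_2(1/\delta_k)$ split digits at level $k$. Let $P^*$ be the law obtained by replacing their shares by independent uniform ones. Each of $z_{\le0}$ and $z_{>0}$ has the same law under $P^*$ as under $P$. Under $P^*$, their maximal correlation is at most $\epsilon/2$, by (3.8).

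Let $\psi(z_{\le0})$ and $f(z_{>0})$ be centered and depend on finitely many bits. For the finitely many split digits involved, the density of $P$ relative to $P^*$ is a product of factors

$$1+(-1)^y\chi^-\chi^+(-1)^{\langle u_0,u_1\rangle}.$$

Here the signs $\chi^-$ and $\chi^+$ depend only on the shares at sites $\le0$ and $>0$, respectively. Expand the product. The constant term contributes at most $(\epsilon/2)\|f\|\|\psi\|$ to $|Ef\psi|$.

For the term indexed by a nonempty set of digits, condition on everything except their vectors $u_0,u_1$. On $\{0,1\}^\nu$ with the uniform law, the kernel $(-1)^{\langle u,u'\rangle}$ has operator norm $2^{-\nu/2}$, by Parseval's identity. The term is therefore at most $\|f\|\|\psi\|$ times the product of $2^{-\nu_k/2}$ over the set. By (3.10), these terms sum to at most $(\epsilon/2)\|f\|\|\psi\|$. Hence $\rho(1)\le\epsilon$.

Finally, $v(m)\to0$ follows from martingale convergence.

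**Remark 1.** Any $1/\delta_1$ of the variables $z_j$ are independent, since they miss a site of every interval in (3.11). All finite-dimensional laws of $\{z_j\}$ have bounded densities, since a finite set of sites contains the intervals of only finitely many digits.

## 4. Convergence Rates of $\rho(n)$ and $v(m)$

**Lemma 6.** *Let $\{x_j\}$ be finite-valued and have the form (1.1) with $\{e_j\}$ stationary. Suppose that, for some $\lambda>0$,*

$$\phi_m+E|x_0-E(x_0|e_{-m},\cdots,e_m)|^2=O(m^{-\lambda}).$$

*Then $\tau(n)=O(n^{-\lambda'})$ for some $\lambda'>0$.*

**Proof.** Take $B_j=x_j$ in the proof of Theorem 1. Rounding the conditional expectation gives $\gamma_m=O(m^{-\lambda})$.

Now $I_n/n$ equals $H(B_1^n)/n$ minus the entropy rate of $B$. By (2.1), each of these quantities changes by at most $c(q)\sqrt{\gamma_m}$ when $B$ is replaced by $B'$. From (2.2) and (2.3),

$$I_n/n\le2c(q)\sqrt{\gamma_m}+c(q)(3m/n+\phi_m)^{1/2}.$$

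Taking $m=\lceil\sqrt n\rceil$ gives $I_n/n=O(n^{-a})$ for some $0<a<1$. Then use (2.4) with $m=\lceil n^{a/4}\rceil$.

**Theorem 3.** *Let $\{x_j\}$ be stationary and bounded, with $\tau(n)=O(n^{-\lambda})$ for some $\lambda>0$. For every $\epsilon>0$, the input in Theorem 2 can be chosen so that, for some $\kappa>0$,*

$$\rho(n)=O(n^{-\kappa}),\qquad v(m)=O(m^{-2\kappa}).$$

*In particular, this holds under the conditions of Lemma 6.*

**Proof.** In (3.1), take the smallest admissible $\ell_k,L_k$ and the largest admissible $\delta_{k+1}$. Then $\ell_k,m_k,L_k$ and $1/\delta_{k+1}$ are bounded by a fixed power of $1/\delta_k$. The same follows for $m_{k+1}$ and $L_{k+1}$. By (3.2), there is a constant $a$ such that

$$b_{k+1}\le\delta_k^{-4}b_k+\delta_k^{-a}.$$

Since $\delta_k\le\delta_{k-1}^{12}$, induction gives $b_{k+1}\le\delta_k^{-\max(a+1,6)}$. Thus $s_k=2b_k+L_k+m_k+1$ satisfies $s_{k+1}\le\delta_k^{-a'}$ for a constant $a'$.

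For $n\ge s_1$, choose $k$ with $s_k\le n<s_{k+1}$. Then $\delta_k\le n^{-1/a'}$, and (3.12) gives $\rho(n)\le\sqrt{2\delta_k}$. Also, $Y_0^k$ is a function of $z_0,\cdots,z_{-n+1}$. By Lemma 4, in the affine scale of Section 3,

$$v(n)\le E|x_0+\omega-\delta_kY_0^k|^2\le\delta_k^2+9\delta_k.$$

Take $\kappa=1/(2a')$.

**Remark 2.** The exponent $\kappa$ may be much smaller than $\lambda$. Theorem 3 does not by itself verify the large exponents required by existing convergence rates for kernel estimators.

## 5. An Example

We show that $\epsilon$ must be positive in Theorems 2 and 3. The example is a stationary relative of the nonstandard filtrations of Vershik and Tsirelson (see Émery and Schachermayer, 2001).

For $j\ge1$, let $\Lambda_j=2^j$, and let $\mathbb K_j$ be the field with $2^{\Lambda_j}$ elements, identified additively with $\{0,1\}^{\Lambda_j}$. Regard $u\in\mathbb K_{j+1}$ as a pair $(u_1,u_2)\in\mathbb K_j^2$, and put

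$$h(u,X)=X^5+u_2X^2+u_1X,\qquad X\in\mathbb K_j.$$

Take independent fair bits $c_t$ and independent uniform variables $y_t^j\in\mathbb K_j$. Define

$$p_t^j=y^j_{t+\Lambda_j}+h\big(y_t^{j+1},(c_{t+1},\cdots,c_{t+\Lambda_j})\big).\tag{5.1}$$

Let $x_t$ have the binary expansion $(c_t,y_t^1,p_t^1,y_t^2,p_t^2,\cdots)$. It is uniform on $[0,1]$.

Each $p_t^j$ with $-\Lambda_j<t\le0$ is masked by its own variable $y^j_{t+\Lambda_j}$. Hence $\mathcal F_0$ is independent of the family of all $c_t$ with $t>0$ and all $y_t^j$ with $t>\Lambda_j$. So the digits through level $k$, at times after $\Lambda_{k+1}$, are jointly independent of $\mathcal F_0$. Redrawing the other digits from their conditional law gives

$$\tau(n)\le\Lambda_{k+1}/n+2^{-\Lambda_k}.$$

Thus $\tau(n)=O(n^{-1}\log n)$, and Theorems 2 and 3 apply.

Suppose that $x_t=g(\xi_t,\xi_{t-1},\cdots)$ with $\{\xi_t\}$ iid. Put $t_j=-2^j$, $U_j=y^j_{t_j}$ and $D_j=p^j_{t_{j+1}}$. Let $C_j$ be the word $c$ on $(t_{j+1},t_j]$. By (5.1),

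$$U_j=D_j+h(U_{j+1},C_j).$$

Replace $\xi_t$, $t\le t_J$, by an independent copy, and denote the resulting variables by primes. For fixed $j$, approximation by functions of finitely many $\xi_t$ gives

$$P(U_j=U_j')\to1\quad\text{as }J\to\infty.\tag{5.2}$$

Choose $\gamma>0$ so that Hamming balls of radius $2\gamma\Lambda$ in $\{0,1\}^\Lambda$ have at most $2^{\Lambda/8}$ points. Approximate $c_t$ by a fixed function $\hat c_t$ of $\xi_{t-m+1},\cdots,\xi_t$, with error probability at most $\gamma/16$. By the maximal ergodic inequality, there is an event $\Omega_0$ of probability at least $3/4$ on which both copies have at most $\gamma\Lambda_j$ errors in $(t_{j+1},0]$, for every $j$.

Let $j<J$ and $\gamma\Lambda_j\ge m$. Let $\hat C_j$ be the word $\hat c$ on $(t_{j+1},t_j]$, with its first $m$ letters replaced by zero. It is common to both copies and independent of $(D_j,U_{j+1},D_j',U'_{j+1})$. On $\Omega_0$, both $C_j$ and $C_j'$ lie within distance $2\gamma\Lambda_j$ of it.

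Suppose that $\Omega_0$ occurs, $U_{j+1}\ne U'_{j+1}$ and $U_j=U_j'$. Then $\hat C_j$ is a root of

$$D_j+h(U_{j+1},X+a)+D_j'+h(U'_{j+1},X+a')$$

for some $a,a'$ of weight at most $2\gamma\Lambda_j$. This polynomial has degree at most four and is nonzero. Indeed, its coefficient of $X^4$ is $a+a'$, and if $a=a'$ then its coefficient of $X$ or $X^2$ is nonzero. So $\hat C_j$ lies in a set of at most $4\cdot2^{\Lambda_j/4}$ points, and this set is independent of $\hat C_j$.

Values of $\hat C_j$ with probability at most $2^{-\Lambda_j/2}$ therefore contribute at most $4\cdot2^{-\Lambda_j/4}$. There are at most $2^{\Lambda_j/2}$ other values. The uniform word $C_j$ lies within distance $2\gamma\Lambda_j$ of one of them with probability at most $2^{-3\Lambda_j/8}$. Hence

$$P(\Omega_0,\ U_{j+1}\ne U'_{j+1},\ U_j=U'_j)\le5\cdot2^{-\Lambda_j/4}.$$

Fix $j_0$ so large that $\gamma\Lambda_{j_0}\ge m$ and these bounds sum to at most $1/4$ over $j\ge j_0$. Since $U_J$ and $U_J'$ are independent and uniform, for every $J>j_0$ we obtain

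$$P(U_{j_0}=U'_{j_0})\le1/4+1/4+2^{-\Lambda_J}\le3/4.$$

This contradicts (5.2). The process has one-sided representations with $\rho(1)$ arbitrarily small, but none with $\rho(1)=0$.

## References

Anantharam, V., Gohari, A., Kamath, S. and Nair, C. (2013). On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv:1304.6133.

Austin, T. (2018). Measure concentration and the weak Pinsker property. *Publ. Math. IHÉS*, **128**, 1-119.

Bierens, H. J. (1983). Uniform consistency of kernel estimators of a regression function under generalized conditions. *J. Amer. Statist. Assoc.*, **78**, 699-707.

Billingsley, P. (1968). *Convergence of Probability Measures.* Wiley, New York.

Bradley, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. *Probab. Surveys*, **2**, 107-144.

Chor, B. and Goldreich, O. (1988). Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM J. Comput.*, **17**, 230-261.

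Dedecker, J. and Prieur, C. (2005). New dependence coefficients. Examples and applications to statistics. *Probab. Theory Related Fields*, **132**, 203-236.

Doukhan, P. and Truquet, L. (2026). Functional dependence and synchronous coupling in ergodic autoregressions. arXiv:2607.08567.

Eberlein, E. (1983). Strong approximation of very weak Bernoulli processes. *Z. Wahrsch. Verw. Gebiete*, **62**, 17-37.

Émery, M. and Schachermayer, W. (2001). On Vershik's standardness criterion and Tsirelson's notion of cosiness. *Séminaire de Probabilités XXXV*, 265-305.

Hanson, D. L. (1963). On the representation problem for stationary stochastic processes with trivial tail field. *J. Math. Mech.*, **12**, 293-301.

Li, D., Lu, Z. and Linton, O. (2012). Local linear fitting under near epoch dependence: uniform consistency with convergence rates. *Econometric Theory*, **28**, 935-958.

Li, Z.-Y., Lu, Z. and Chai, G.-X. Nonparametric estimation of density function for sample process under mixing condition. Manuscript.

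Lu, Z. (2001). Asymptotic normality of kernel density estimators under dependence. *Ann. Inst. Statist. Math.*, **53**, 447-468.

Marton, K. (1996). Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. *Ann. Probab.*, **24**, 857-866.

Ornstein, D. S. (1974). *Ergodic Theory, Randomness, and Dynamical Systems.* Yale University Press, New Haven.

Ornstein, D. S. and Weiss, B. (1975). Unilateral codings of Bernoulli systems. *Israel J. Math.*, **21**, 159-166.

Propp, J. G. (1991). Coding Markov chains from the past. *Israel J. Math.*, **75**, 289-328.

Rosenblatt, M. (1960). Stationary Markov chains and independent random variables. *J. Math. Mech.*, **9**, 945-949.

Rosenblatt, M. (2009). A comment on a conjecture of N. Wiener. *Statist. Probab. Letters*, **79**, 347-348.

Smorodinsky, M. (1971). A partition on a Bernoulli shift which is not weakly Bernoulli. *Math. Systems Theory*, **5**, 201-203.

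Spinka, Y. (2020). Finitely dependent processes are finitary. *Ann. Probab.*, **48**, 2088-2117.

Weiss, B. (2025). Some generic properties of processes. arXiv:2507.21620.

Wiener, N. (1958). *Nonlinear Problems in Random Theory.* MIT Press, Cambridge.
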